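# Differentiating the Empirical Entropic Colocalization Curve: Optimal Rates and Distributional Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The colocalization curve of an entropic optimal transport (EOT) plan is the distribution function of the transported distance. The spatial scales sought in applications are peaks of its derivative. We determine how well this derivative can be recovered from $n$ observations of each marginal, without assuming smoothness. Suppose the marginals on $\mathbb R^d$ give mass $O(r^s)$ to balls of radius $r$, and $\gamma=s-(d+1)/2>0$. Difference quotients of the empirical curve then have pointwise error $O(n^{-1/2}+n^{-2\gamma/(2\gamma+1)})$, and this rate is minimax in dimensions two and three. For $s>d/2+1$ they satisfy a functional central limit theorem, which gives bootstrap confidence bands of width $n^{-1/2}$. The plane is critical. There the minimax uniform rate over bounded densities is $n^{-1/2}(\log n)^{1/4}$, and every estimator misses the uniform rate $n^{-1/2}$ at generic continuous densities. Any positive Sobolev regularity restores the Gaussian limit.

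***Keywords*** Bootstrap; colocalization analysis; entropic optimal transport; Frostman measures; minimax rates; uniform confidence bands.

***MSC 2020 subject classification*** Primary: 62G07, 62G20. Secondary: 49Q22, 42B10.

## 1 Introduction

#### From the EOT plan to the colocalization curve

Entropic regularization (Cuturi, 2013) has made transport plans a routine tool of data analysis. In cell microscopy, Klatt, Tameling and Munk (2020) summarize the plan between two protein assemblies by the fraction of mass that travels at most a given distance.

Let $\mu,\nu$ be probability measures on $\mathcal X=[0,1]^d$, $d\ge2$, and put $D=\sqrt d$. For fixed $\lambda>0$, the EOT plan $\pi^\lambda_{\mu,\nu}$ minimizes
$$\int|x-y|\,d\pi+\lambda\operatorname{KL}(\pi\,|\,\mu\otimes\nu)$$
over all couplings. Its density with respect to $\mu\otimes\nu$ has a version satisfying
$$\xi(x,y)=F(x)G(y)e^{-|x-y|/\lambda},\qquad \int\xi(x,\cdot)\,d\nu=\int\xi(\cdot,y)\,d\mu=1\tag{1}$$
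for all $x,y\in\mathcal X$ (see Nutz, 2021). We normalize $F(0)=1$. By (1), $\log F$ and $\log G$ are $1/\lambda$-Lipschitz. Hence $F,G,\xi$ are Lipschitz and bounded away from $0$ and $\infty$, with constants depending only on $d$ and $\lambda$. We also allow $\lambda=\infty$, where $\xi\equiv1$.

The colocalization curve is
$$\varphi(\mu,\nu)(t)=\pi^\lambda_{\mu,\nu}\{|x-y|\le t\},\qquad t\in[0,D].$$
Let $\mu_n,\nu_n$ be the empirical measures of independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. Arenas-Velilla, Munk and Rodríguez (2026) give a Gaussian limit and uniform confidence bands for $\varphi(\mu_n,\nu_n)$.

#### The derivative and its statistical use

In their examples, the scales of transport are read from the places where the curve is steep. These are statements about
$$\rho(t)=\frac{d}{dt}\varphi(\mu,\nu)(t),$$
and a band for the curve does not control this function. We therefore ask: *can the empirical colocalization curve be differentiated, and what does differentiation cost?* Since protein assemblies are irregular, we want an answer that requires no smoothness of $\mu$ and $\nu$.

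Split $(0,D]$ into half-open bins of length $\delta=D2^{-j}$, $j\in\mathbb N$, and assign $t=0$ to the first bin. Our estimator is
$$\widehat\rho_n(t)=\frac{\varphi(\mu_n,\nu_n)(k\delta)-\varphi(\mu_n,\nu_n)((k-1)\delta)}{\delta},\qquad t\in((k-1)\delta,k\delta].\tag{2}$$

### 1.1 Main contributions

The answer depends on the dimension $s$ of the marginals. We obtain the following minimax rates, all attained by (2).

| Marginals | Pointwise | Uniform |
|---|---|---|
| $d=2$, $\ 3/2<s<2$ | $n^{-\frac{2s-3}{2s-2}}$ | $(\sqrt{\log n}/n)^{\frac{2s-3}{2s-2}}$ |
| $d=2$, bounded densities | $n^{-1/2}$ | $n^{-1/2}(\log n)^{1/4}$ |
| $d=3$, $\ 2<s\le5/2$ | $n^{-\frac{2s-4}{2s-3}}$ | not determined here |
| $d\ge3$, $\ s>d/2+1$ | $n^{-1/2}$ | $n^{-1/2}$ |

In the last case, $\sqrt n(\widehat\rho_n-\rho)$ converges weakly in the supremum norm, even for bins as short as $(\log n)^3/n$. In the plane this holds for bounded densities with any positive Sobolev regularity. For merely continuous densities it fails, whatever the estimator.

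### 1.2 Theory

Let $\mathcal P_{s,A}$ be the set of probability measures $\eta$ on $\mathcal X$ with $\eta(B(x,r))\le Ar^s$ for all balls. We use the following assumptions. Each of the first two defines an exponent $\gamma$.

- **(Frs)** $\mu,\nu\in\mathcal P_{s,A}$ with $(d+1)/2<s\le d$. Put $\gamma=\min\{s-(d+1)/2,\,3/4\}$.
- **(Sob)** $d=2$, and $\mu,\nu$ have bounded densities whose extensions by zero belong to $H^\epsilon(\mathbb R^2)$ for some $0<\epsilon\le1/4$. Put $\gamma=1/2+\epsilon$.
- **(Bin)** $\liminf n\delta/(\log n)^3>0$ and $n\delta^{2\gamma}\to0$.

The cap at $3/4$ changes none of the rates. We write $\eta(u)=\int u\,d\eta$, and $\|u\|_{\mathrm{Lip}}$ includes the supremum norm. Constants $c,C>0$ depend on $d$, $\lambda$ and the quantities in the assumptions, but not on $n$, $\delta$ or $t$.

### 1.3 Computation

Once the empirical plan is available, (2) is computed by adding each of its $n^2$ entries to the appropriate bin. When $\gamma>1/2$, the choice $\delta\asymp(\log n)^3/n$ satisfies (Bin) without knowledge of $\gamma$.

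### 1.4 Related work

Limit laws for EOT potentials and for integrals of bounded functions against the plan are given by González-Sanz, Loubes and Niles-Weed (2022), González-Sanz and Hundrieser (2023) and Goldfeld et al. (2024). See Rigollet and Stromme (2025) for risk bounds and Ma, Zhuang and Liu (2026) for efficiency under structured distribution shift. Our linearization of (1) is the one familiar from this literature. The value $\rho(t)$, however, integrates the plan against a surface measure. Bounds for bounded test functions give only $n^{-1/2}/\delta$ for the stochastic error of (2).

For $\lambda=\infty$, $\rho$ is an interpoint distance density. Frees (1994) discovered that densities of functions of several observations can be estimable at rate $\sqrt n$. Giné and Mason (2007) proved uniform limit theorems for such local $U$-statistics, under conditions on the conditional densities. This is the closest statistical work, and our upper bounds follow its separation of linear and degenerate terms. The transition to a slower rate resembles that for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). To our knowledge, the minimax rates above and the critical behaviour in the plane are new even for $\lambda=\infty$.

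The threshold $(d+1)/2$ is due to Falconer (1985). Mattila and Sjölin (1999) proved regularity of distance measures above it, and operator versions appear in Iosevich et al. (2019). Proposition 1 and Lemma 6 are adaptations of these results. Our plate construction randomizes the geometry of Mattila's sharpness example (see Iosevich and Senger, 2016). Its likelihood is bounded by the cycle calculation from the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025).

### 1.5 Outline of the paper

Section 2 states the rates and the limit theorem. Section 3 constructs confidence bands. The proofs are in the Supplementary material.

## 2 Rates and limit distribution of the empirical colocalization density

For an interval $I=(a,b]\subset(0,D]$, define
$$k_I(x,y)=\frac{\mathbf 1\{|x-y|\in I\}}{|I|}e^{-|x-y|/\lambda},\qquad T_Iv(x)=\int k_I(x,y)v(y)\,d\nu(y).$$
We regard $T_I$ as an operator from $L^2(\nu)$ to $L^2(\mu)$. Put
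$$P_I=F\,T_IG,\qquad Q_I=G\,T_I^*F,\qquad \rho_I=\mu(P_I)=\nu(Q_I).$$
Thus $\rho_I$ is the difference quotient of $\varphi(\mu,\nu)$ over $I$.

### 2.1 Assumptions

For $s=d$, (Frs) means that the densities are bounded. For $s<d$ it allows singular measures. Assumption (Sob) covers Hölder densities of any order on the square and uniform distributions on Lipschitz domains.

**Proposition 1.** *Assume (Frs) or (Sob). As $I$ shrinks to $t\in[0,D]$, the functions $P_I,Q_I$ converge in $L^2(\mu)$ and $L^2(\nu)$ to functions $P_t,Q_t$, and*
$$\|P_I-P_t\|_2+\|Q_I-Q_t\|_2\le C\operatorname{diam}(I\cup\{t\})^\gamma.$$
*The curve $\varphi(\mu,\nu)$ is differentiable. Its derivative $\rho(t)=\mu(P_t)$, the colocalization density, has $\gamma$-Hölder norm at most $C$.*

Some restriction on $s$ is needed. Uniform measures on concentric spheres of radii $r_1<r_2$ in $\mathbb R^3$ have $s=2$. Their colocalization density is proportional to $te^{-t/\lambda}\mathbf 1_{[r_2-r_1,r_2+r_1]}(t)$, which is discontinuous.

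### 2.2 Optimal rates

With infima over all estimators based on the two samples, define
$$R_n^{\mathrm{pt}}=\inf_{\widetilde\rho}\sup_{\mu,\nu\in\mathcal P_{s,A}}\sup_t\mathbb E|\widetilde\rho(t)-\rho(t)|,\qquad R_n^\infty=\inf_{\widetilde\rho}\sup_{\mu,\nu\in\mathcal P_{s,A}}\mathbb E\|\widetilde\rho-\rho\|_\infty.$$

**Theorem 2 (Minimax rates).** *Let $s,\gamma$ be as in (Frs), and let $A$ exceed a constant $A_0(d,s)$.*

1. *For $\delta\asymp n^{-2/(2\gamma+1)}$ and all $\mu,\nu\in\mathcal P_{s,A}$,*
$$\sup_t\mathbb E|\widehat\rho_n(t)-\rho(t)|\le C\big(n^{-1/2}+n^{-2\gamma/(2\gamma+1)}\big).$$
*If $d\le3$ or $\gamma\ge1/2$, this is the order of $R_n^{\mathrm{pt}}$.*

2. *If $\gamma>1/2$, then $R_n^\infty\asymp n^{-1/2}$. The estimator (2) attains this rate for $\delta\asymp(\log n)^3/n$.*

3. *If $d=2$, then for every $s\in(3/2,2]$,*
$$R_n^\infty\asymp\Big(\frac{\log n}{n^2}\Big)^{\gamma/(2\gamma+1)}.$$
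*The estimator (2) attains this rate for $\delta\asymp(\log n/n^2)^{1/(2\gamma+1)}$.*

The nonparametric rates are those of Stone (1982) for a $\gamma$-Hölder function, with sample size $n^2$. Thus the $2n$ observations act like $n^2$ independent distances until the error reaches $n^{-1/2}$.

We do not prove optimality in part 1 when $d\ge4$ and $\gamma<1/2$, because our construction needs $s\ge d-1$. Nor do we determine $R_n^\infty$ when $d\ge3$ and $\gamma\le1/2$.

### 2.3 Asymptotic result for colocalization densities

Let $Kv(x)=\int\xi(x,y)v(y)\,d\nu(y)$. Schur's test applied to $\xi-\inf\xi$ shows that $K$ has norm at most $1-\inf\xi<1$ on centred functions. Hence
$$U_t+KV_t=P_t-\rho(t),\qquad K^*U_t+V_t=Q_t-\rho(t)\tag{3}$$
has a unique centred solution. It is a bounded linear function of the right-hand side.

**Theorem 3 (Weak limit).** *Assume (Frs) with $s>d/2+1$, or (Sob). Under (Bin),*
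$$\sqrt n\,(\widehat\rho_n-\rho)\rightsquigarrow\mathbb Z\qquad\text{in }\ell^\infty([0,D]),$$
*where $\mathbb Z$ is a centred Gaussian process with continuous paths and covariance $\mu(U_tU_{t'})+\nu(V_tV_{t'})$.*

For $d\ge3$ this covers all bounded densities. In the plane, even continuity is insufficient. Let $\mathcal D$ be the complete metric space of pairs of continuous probability densities on $[0,1]^2$, with the supremum distance.

**Theorem 4 (The plane is critical).** *For every sequence of estimators $\widetilde\rho_n$, the set of pairs at which $\|\widetilde\rho_n-\rho\|_\infty=O_P(n^{-1/2})$ is meagre in $\mathcal D$.*

## 3 Statistical applications

Resample $n$ points with replacement from each sample, and let $\widehat\rho_n^*$ be (2) computed from the resamples. Let $q^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\sqrt n\|\widehat\rho_n^*-\widehat\rho_n\|_\infty$.

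**Corollary 5.** *Under the assumptions of Theorem 3, the conditional law of $\sqrt n(\widehat\rho_n^*-\widehat\rho_n)$ converges weakly in probability to that of $\mathbb Z$. If $\mathbb Z\not\equiv0$ and $0<\alpha<1$, then*
$$\mathbf P\big(|\rho(t)-\widehat\rho_n(t)|\le q^*_{1-\alpha}/\sqrt n\ \text{ for all }t\big)\longrightarrow1-\alpha.$$

Suppose $t_1<t_2<t_3$, and the lower edge of the band at $t_2$ exceeds its upper edge at $t_1$ and $t_3$. One may then assert that $\rho$ has a local maximum in $(t_1,t_3)$. All such assertions hold simultaneously with asymptotic probability at least $1-\alpha$.

## 4 Supplementary material

#### Mathematical approach

The curvature of spheres makes $T_I$ a Hölder function of $I$, which controls the bias and the linear stochastic term. Positivity of $k_I$ keeps the effect of estimating $F$ and $G$ at order $n^{-1/2}$, however short the bins are. For the lower bounds we construct random marginals that hide a narrow peak of $\rho$ at an unknown distance.

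### 4.1 Review of probabilistic tools

Besides the inequalities of Hoeffding, Bernstein and Dudley, we use the following results.

**(T1)** (Giné, Latała and Zinn, 2000, Theorem 3.3.) Let $h$ be bounded and centred in each variable, and let $w,w'\in\mathbb R^n$. Suppose both vectors have Euclidean norm at most $\sigma$ and entries bounded by $m$ in absolute value. Let $B^2$ bound $\int h(x,\cdot)^2d\nu$ and $\int h(\cdot,y)^2d\mu$ for all $x,y$. For $z>0$, with probability at least $1-Ce^{-z}$,
$$\Big|\sum_{i,j}w_iw_j'h(X_i,Y_j)\Big|\le C\big(\sigma^2\|h\|_2\sqrt z+\sigma^2\|h\|_{\mathrm{op}}z+m\sigma Bz^{3/2}+m^2\|h\|_\infty z^2\big).$$

**(T2)** (Kolmogorov.) Suppose $\|H_t-H_{t'}\|_2\le L|t-t'|^\gamma$ on $[0,D]$, with $\gamma>1/2$. Then $H$ has a continuous version. For $0<\theta<\gamma-1/2$, its $\theta$-Hölder seminorm has $L^2$ norm at most $C_\theta L$.

**(T3)** (Giné and Zinn, 1990.) If a random element of a separable Banach space satisfies the central limit theorem, the bootstrap of its sample mean is consistent in probability.

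**(T4)** (Gaussian concentration.) Suppose a functional $\Phi$ of a white noise changes by at most $L\|g\|_2$ when the noise is shifted by $g\in L^2$. Then $\operatorname{Var}\Phi\le L^2$ and $\mathbb Ee^{\Phi-\mathbb E\Phi}\le e^{L^2/2}$.

**(T5)** (Fano.) If $\operatorname{KL}(\mathbf P_j|\mathbf Q)\le b$ for $j=1,\dots,J$, every rule identifies $j$ with average probability at most $(b+\log2)/\log J$.

### 4.2 Differentiability result

**Lemma 6.** *Let $\ell=\operatorname{diam}(I\cup I')$. Under (Frs),*
$$\|T_I\|\le C,\qquad\|T_I-T_{I'}\|\le C\ell^\gamma.$$
*Under (Sob), $\|T_I\|\le C$ and $\|(T_I-T_{I'})v\|_{L^2(\mu)}\le C\ell^\gamma\|v\|_{\mathrm{Lip}}$. The same bounds hold for the adjoints.*

*Proof.* Write $\langle\zeta\rangle=1+|\zeta|$, and let $\sigma$ be surface measure on the unit sphere. By stationary phase, $\widehat\sigma$ and $\nabla\widehat\sigma$ are $O(\langle\zeta\rangle^{-(d-1)/2})$. For $0\le r\le D+1$, the function $S_\zeta(r)=e^{-r/\lambda}r^{d-1}\widehat\sigma(r\zeta)$ therefore satisfies
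$$|S_\zeta(r)|\le C\langle\zeta\rangle^{-(d-1)/2},\qquad|S_\zeta'(r)|\le C\langle\zeta\rangle^{1-(d-1)/2}.$$
As a function of $x-y$, the kernel $k_I$ has Fourier transform $m_I(\zeta)=|I|^{-1}\int_IS_\zeta$. Hence
$$|m_I|\le C\langle\zeta\rangle^{-\frac{d-1}2},\qquad|m_I-m_{I'}|\le C\langle\zeta\rangle^{-\frac{d-1}2}\min(1,\ell\langle\zeta\rangle).\tag{4}$$

Majorize the indicator of a ball by a Gaussian. Schur's test and the ball condition give
$$\int_{|\zeta|\le R}|\widehat{u\mu}|^2\le CR^d\iint e^{-\pi R^2|x-x'|^2}u(x)u(x')\,d\mu\,d\mu\le CR^{d-s}\|u\|_{L^2(\mu)}^2,\tag{5}$$
and likewise for $\nu$. Summation over dyadic shells shows that the right-hand side of
$$\langle u,T_Iv\rangle=\int m_I\,\overline{\widehat{u\mu}}\;\widehat{v\nu}\,d\zeta$$
converges absolutely. The identity holds when $\mathbf 1_I$ is replaced by a function in $C_c^\infty(0,D+1)$, and extends to $\mathbf 1_I$ by dominated convergence. By (4) and (5), the two operator norms are at most
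$$C\sum_{j\ge0}2^{-j\gamma}\le C\qquad\text{and}\qquad C\sum_{j\ge0}2^{-j\gamma}\min(1,2^j\ell)\le C\ell^\gamma.$$

Assumption (Sob) implies (Frs) with $s=2$, which bounds $\|T_I\|$. Also, (4) gives $|m_I-m_{I'}|\le C\ell^{1/2+\epsilon}\langle\zeta\rangle^\epsilon$. Let $q$ be the density of $\nu$. Since $\mu$ has a bounded density, Plancherel's theorem gives
$$\|(T_I-T_{I'})v\|_{L^2(\mu)}\le C\ell^{1/2+\epsilon}\|vq\|_{H^\epsilon}\le C\ell^{1/2+\epsilon}\|v\|_{\mathrm{Lip}}.$$
Exchanging the marginals gives the bounds for the adjoints. ∎

*Proof of Proposition 1.* By Lemma 6, $P_I$ and $Q_I$ are bounded in $L^2$ and Cauchy as $I$ shrinks to $t$, with the stated modulus. Integrating shows that the difference quotients $\rho_I$ converge to $\mu(P_t)$, with the same modulus. ∎

The next lemma is a form of the contraction property of matrix scaling (Franklin and Lorenz, 1989).

**Lemma 7.** *Let $F',G'$ be the factors in (1) for any other pair $(\mu',\nu')$. Then $\|F'/F-1\|_\infty+\|G'/G-1\|_\infty\le C\varepsilon$, where*
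$$\varepsilon=\sup_x\Big|\int\xi(x,\cdot)\,d(\nu'-\nu)\Big|+\sup_y\Big|\int\xi(\cdot,y)\,d(\mu'-\mu)\Big|.$$

*Proof.* Put $a=\log(F'/F)$ and $b=\log(G'/G)$. By (1),
$$a(x)=-\log\int\xi(x,\cdot)\,d\nu'-\int_0^1\nu_{x,\theta}(b)\,d\theta,$$
where $\nu_{x,\theta}$ is the probability measure proportional to $\xi(x,\cdot)e^{\theta b}\nu'$. The first term is $O(\varepsilon)$.

For fixed $\theta$, all the measures $\nu_{x,\theta}$ dominate $\kappa=\inf\xi/\sup\xi$ times a common probability measure. Thus $\operatorname{osc}a\le C\varepsilon+(1-\kappa)\operatorname{osc}b$, and symmetrically. Both oscillations are therefore $O(\varepsilon)$. Since $a(0)=0$, we get $\|a\|_\infty\le C\varepsilon$. The display then gives $\|b\|_\infty\le C\varepsilon$. As $\varepsilon\le C$, exponentiation proves the claim. ∎

### 4.3 Stochastic bounds

To cover the bootstrap, we allow $\mu_n=\sum w_i\delta_{X_i}$ and $\nu_n=\sum w_j'\delta_{Y_j}$ in this subsection. The weights are deterministic probability vectors, and both satisfy
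$$\sum_iw_i^2\le3/n,\qquad\max_iw_i\le(\log n)/n.\tag{6}$$

Since $\xi$ is Lipschitz, the process $x\mapsto\sqrt n\int\xi(x,\cdot)\,d(\nu_n-\nu)$ has sub-Gaussian increments for the metric $C|x-x'|$. By Dudley's bound it is tight in $C(\mathcal X)$, as is its counterpart for $\mu_n$. For the same reason, the quantity $\varepsilon_n$ of Lemma 7 for $(\mu_n,\nu_n)$ satisfies
$$\mathbb E\varepsilon_n^2\le C/n.\tag{7}$$

Let $H_I(u,v)=\iint u(x)v(y)k_I(x,y)\,d\mu_n\,d\nu_n$. Its Hoeffding decomposition is
$$H_I(u,v)=\langle u,T_Iv\rangle+L_I+R_I,\qquad L_I=(\mu_n-\mu)(uT_Iv)+(\nu_n-\nu)(vT_I^*u).$$
Maxima over $I$ run over the bins. Put $\Lambda=1+\max_I(\|T_I1\|_\infty+\|T_I^*1\|_\infty)$, so that $\Lambda\le C/\delta$.

**Lemma 8.** *Assume (Frs) or (Sob), and let $\delta\ge n^{-2}$. The following hold with constants depending also on $\|u\|_{\mathrm{Lip}}$ and $\|v\|_{\mathrm{Lip}}$.*

1. $\operatorname{Var}H_I\le C\big(n^{-1}+(n^2\delta)^{-1}\big)$.
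2. $\|\max_I|L_I|\|_2\le C\big(n^{-1/2}+\Lambda(\log n)^3/n\big)$. *If $\gamma>1/2$, the second term can be omitted.*
3. $\displaystyle\|\max_I|R_I|\|_2\le C\Big(\sqrt{\frac{\log n}{n^2\delta}}+\frac{\log n}n+(\log n)^{5/2}\sqrt{\frac{\Lambda}{n^3\delta}}+\frac{(\log n)^4}{n^2\delta}\Big).$

*Proof.* We have $R_I=\sum w_iw_j'h(X_i,Y_j)$, where $h$ is the doubly centred version of $uvk_I$. Since $k_I^2\le k_I/\delta$, Lemma 6 gives, in the notation of (T1),
$$\|h\|_2^2\le C/\delta,\qquad\|h\|_{\mathrm{op}}\le C,\qquad B^2\le C\Lambda/\delta,\qquad\|h\|_\infty\le C/\delta.$$
Part 1 follows from orthogonality of the decomposition. Part 3 follows from (T1) and a union bound over at most $Cn^2$ bins.

For part 2, telescope $L_I$ along the dyadic ancestors of $I$. There are $O(\log n)$ levels. Level $j$ has $2^j$ increments, each with standard deviation at most $Cn^{-1/2}2^{-j\gamma}$. Bounding their squared maximum by the sum of squares gives an $L^2$ norm of at most $Cn^{-1/2}2^{j(1/2-\gamma)}$. This is summable if $\gamma>1/2$.

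In general, each summand in an increment is bounded by $C\Lambda(\log n)/n$, because the kernel of an ancestor is an average of kernels of bins. Bernstein's inequality bounds the $L^2$ norm of the maximum at level $j$ by
$$C\big(2^{-j\gamma}\sqrt{(j+1)/n}+(j+1)\Lambda(\log n)/n\big).$$
Summing over $j$ finishes the proof. ∎

If $\gamma>1/2$, Proposition 1 and (T2) provide versions of $U_t,V_t$ that are continuous in $t$. We use these versions.

**Lemma 9.** *Under the assumptions of Theorem 3, for every sequence of weights satisfying (6),*
$$\sup_t\big|\widehat\rho_n(t)-\rho(t)-\mu_n(U_t)-\nu_n(V_t)\big|=o_P(n^{-1/2}).$$

*Proof.* **The factors.** Write the empirical factors as $F(1+a)$ and $G(1+b)$. Lemma 7 and (7) give $\|a\|_\infty+\|b\|_\infty=O_P(n^{-1/2})$. Expanding (1) yields, uniformly in $x$,
$$a(x)+\int\xi(x,\cdot)\,b\,d\nu_n+\int\xi(x,\cdot)\,d(\nu_n-\nu)=O_P(n^{-1}).$$
After multiplication by $\sqrt n$, the second term has Lipschitz norm $O_P(1)$ and the third is tight. So $\sqrt n\,a$ is tight in $C(\mathcal X)$, and likewise $\sqrt n\,b$.

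The law of large numbers holds uniformly on compact subsets of $C(\mathcal X)$. We may therefore replace $\nu_n$ by $\nu$ in the second term. In the supremum norm,
$$\begin{aligned}a+Kb&=-\int\xi(\cdot,y)\,d(\nu_n-\nu)(y)+o_P(n^{-1/2}),\\ b+K^*a&=-\int\xi(x,\cdot)\,d(\mu_n-\mu)(x)+o_P(n^{-1/2}).\end{aligned}\tag{8}$$
Integrating the first line against $\mu$ gives $\mu(a)+\nu(b)=o_P(n^{-1/2})$.

**The estimator.** By (Bin), Lemma 8 and $\Lambda\le C/\delta$, for fixed Lipschitz $u,v$ we have
$$\max_I|R_I|=o_P(n^{-1/2}),\qquad\max_I|H_I(u,v)-\langle u,T_Iv\rangle|=o_P(1).$$
Positivity gives $|H_I(u,v)|\le\|u\|_\infty\|v\|_\infty H_I(1,1)$, and $\max_IH_I(1,1)=O_P(1)$. Since Lipschitz functions are dense, the second convergence is uniform over compact subsets of $C(\mathcal X)$.

On the bin $I$, the estimator equals $H_I(F(1+a),G(1+b))$. Tightness of $\sqrt n\,a$ and $\sqrt n\,b$ shows that, uniformly in $I$, this is
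$$\rho_I+(\mu_n-\mu)(P_I)+(\nu_n-\nu)(Q_I)+\mu(aP_I)+\nu(bQ_I)+o_P(n^{-1/2}).\tag{9}$$
Let $U_I,V_I$ solve (3) with $I$ in place of $t$. By (8),
$$\begin{aligned}\mu(aP_I)+\nu(bQ_I)&=\rho_I\big(\mu(a)+\nu(b)\big)+\langle U_I,a+Kb\rangle+\langle V_I,b+K^*a\rangle\\&=-(\nu_n-\nu)(K^*U_I)-(\mu_n-\mu)(KV_I)+o_P(n^{-1/2}).\end{aligned}$$
Hence (9) equals $\rho_I+\mu_n(U_I)+\nu_n(V_I)+o_P(n^{-1/2})$.

**From bins to points.** Let $t_I$ be the right endpoint of $I$. Proposition 1 gives
$$n\,\mathbb E\max_I|\mu_n(U_I-U_{t_I})|^2\le C\delta^{2\gamma-1}\to0.$$
By (T2), $t\mapsto\sqrt n\,\mu_n(U_t)$ has a Hölder seminorm of order $O_P(1)$. So $t_I$ may be replaced by any $t$ in the bin. The same holds for $V$. Finally, $|\rho_I-\rho(t)|\le C\delta^\gamma=o(n^{-1/2})$. ∎

### 4.4 Least favourable marginals

Here $\delta>0$ is a small parameter, unrelated to the bins. Put
$$\mathcal T=\{1/8+j\sqrt\delta:j\ge0\}\cap[1/8,1/4],\quad I_t^+=(t-3\delta,t+3\delta],\quad I_t^-=(t+3\delta,t+9\delta].$$
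Let $\Gamma_t(f)$ be the average of $f$ over $I_t^+$ minus its average over $I_t^-$.

**Lemma 10.** *Let $s,\gamma$ be as in (Frs). Suppose that $d\le3$ and $\gamma<1/2$, or that $d=s=2$. There are constants $A_0,c_0,C_0$ with the following property. Along any sequence with $n^2\delta^{2\gamma+1}\le\log n$, for all large $n$ and every $t\in\mathcal T$, there is a random pair $(\mu,\nu)$ such that:*

*(a) With probability at least $0.9$, both measures lie in $\mathcal P_{s,A_0}$ and*
$$\Gamma_t(\rho)\ge c_0\delta^\gamma+\max_{t'\in\mathcal T\setminus\{t\}}\Gamma_{t'}(\rho).$$

*(b) The law $\mathbf P_t$ of the samples, averaged over $(\mu,\nu)$, is within total variation $0.02$ of a law $\widetilde{\mathbf P}_t$ satisfying $\operatorname{KL}(\widetilde{\mathbf P}_t|\mathbf Q)\le C_0n^2\delta^{2\gamma+1}$. The law $\mathbf Q$ does not depend on $t$.*

*Proof.* We construct the measures on the unit torus, identified with $[0,1)^d$. The cost remains Euclidean. Euclidean and toroidal distances agree whenever the former is at most $1/2$, and all the intervals $I_t^\pm$ lie below $1/2$. Every estimate below is uniform in $t$.

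**A reduction.** Both constructions perturb a fixed pair $(\mu_0,\nu_0)$, with factors $F_0,G_0$. For bounded $g$, they satisfy
$$\mathbb E|\mu(g)-\mu_0(g)|^2+\mathbb E|\nu(g)-\nu_0(g)|^2\le C\delta\|g\|_\infty^2.\tag{10}$$
The density $\xi_0$ is Lipschitz. A finite net and Lemma 7 therefore give $\|F-F_0\|_\infty+\|G-G_0\|_\infty=o_P(1)$.

Put $\Delta_{t'}=k_{I_{t'}^+}-k_{I_{t'}^-}$. On the event $\mu,\nu\in\mathcal P_{s,A_0}$, Lemma 6 shows that $\Gamma_{t'}(\rho)$ differs by $o_P(\delta^\gamma)$, uniformly in $t'$, from
$$\Gamma_{t'}^0=\iint F_0(x)G_0(y)\Delta_{t'}(x,y)\,d\mu\,d\nu.$$
We shall write
$$\Gamma_{t'}^0=M_{t'}+E_{t'}+o(\delta^\gamma),\qquad\mathbb EE_{t'}^2\le C\delta^{2\gamma+1},\tag{11}$$
where $M_{t'}=0$ for $t'\ne t$, and $M_t\ge c\delta^\gamma$ with probability tending to one. Since $|\mathcal T|\le C\delta^{-1/2}$, we have $\max_{t'}|E_{t'}|=o_P(\delta^\gamma)$. Thus (11) implies the separation in (a).

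**Case 1: $d\le3$ and $\gamma<1/2$.** Here $d-1<s<d$. Let $\mu_0=\nu_0$ be Lebesgue measure and $N=\lceil\delta^{-1-\gamma}\rceil$. For $i\le N$, draw independently a uniform point $z_i$ of the torus and a uniform unit vector $\omega_i$. Let $\mu^i$ be uniform on the plate
$$z_i+\{v:\ |v\cdot\omega_i|\le\delta,\ \ |v-(v\cdot\omega_i)\omega_i|\le\sqrt\delta/5\}.$$
Let $\nu^i$ be its translate by $t\omega_i$. Set $\mu=N^{-1}\sum\mu^i$ and $\nu=N^{-1}\sum\nu^i$. The two random measures have the same law, and (10) holds.

*The ball condition.* For $\delta\le r\le1$, the mass $\mu(B(x,r))$ has mean at most $Cr^d$. It is a sum of independent nonnegative terms, each at most
$$CN^{-1}(r/\sqrt\delta)^{d-1}\le Cr^s(\delta/r)^{s-d+1}\le Cr^s.$$
For large $a$, Chernoff's bound gives
$$\mathbf P\big(\mu(B(x,r))\ge ar^s\big)\le(eCr^{d-s}/a)^{a/C}.$$
Sum over dyadic $r$ and over nets of $Cr^{-d}$ centres. As $a\to\infty$, the sum tends to zero uniformly in $\delta$. So, with probability at least $0.99$, $\mu(B(x,r))\le Cr^s$ for all $x$ and all $r\ge\delta$.

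A plate meeting $B(x,\delta)$ contributes at least $c\delta^s$ to $\mu(B(x,2\delta))$. On the preceding event the plates therefore have bounded overlap. Hence $\mu$ has density at most $C\delta^{s-d}$, which gives the ball condition for $r<\delta$. The same argument applies to $\nu$.

*Proof of (11).* We have $\Gamma_{t'}^0=N^{-2}\sum_{i,j}b_{ij}$, where $b_{ij}=\iint F_0G_0\Delta_{t'}\,d\mu^i\,d\nu^j$. Take $M_{t'}=N^{-2}\sum_ib_{ii}$.

A point of the $i$-th plate and a point of its translate have toroidal distance
$$\sqrt{(t+u)^2+|v|^2}\in I_t^+,\qquad |u|\le2\delta,\quad|v|\le2\sqrt\delta/5.\tag{12}$$
Thus $b_{ii}=0$ if $t'\ne t$. If $t'=t$, then $b_{ii}\ge0$, and $b_{ii}\ge c/\delta$ whenever $z_i\in[1/3,2/3]^d$. Consequently $M_t\ge c/(N\delta)\asymp\delta^\gamma$ with probability tending to one.

For $i\ne j$, apply Jensen's inequality and Lemma 6 for Lebesgue measure, whose exponent is at least $1/2$. The conditional mean of $b_{ij}$ given either plate has second moment at most $C\delta$. Also, $\mathbb Eb_{ij}^2\le C\iint\Delta_{t'}^2\,dx\,dy\le C/\delta$. The off-diagonal sum therefore has mean $O(\sqrt\delta)=o(\delta^\gamma)$ and variance at most
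$$C\big(\delta/N+1/(N^2\delta)\big)\le C\delta^{2\gamma+1}.$$

*Proof of (b).* Generate each observation by first choosing a uniform label in $\{1,\dots,N\}$. Let $\widetilde{\mathbf P}_t$ be the sample law conditioned on two events: no label occurs three times, and at most $200n^2/N$ pairs of observations share a label. The first event fails with probability at most
$$8n^3/N^2\le8n\delta\log n\to0,$$
because $\gamma<1/2$. The second fails with probability at most $0.01$, by Markov's inequality. Note also that $n^2/N^2\le\delta\log n\to0$.

Condition further on the coincidences within each sample and on the number $k$ of coincidences between the samples. The within-sample pairs have a law that does not depend on $t$, and they are independent of the other points.

There remain $m_1,m_2\ge n/2$ points in the two samples. Among them, the pairs of a uniformly random $k$-matching are independent with a common density $1+h$. All other points are independent and uniform. The density $1+h$ has uniform marginals, so $h$ is centred in each variable and $\|h\|_{\mathrm{op}}\le1$.

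The displacement within a matched pair is rotation invariant and independent of its starting point. In (12), $u$ is independent of $|v|$ and has density at most $1/(2\delta)$. The length of the displacement therefore has density at most $C/\delta$. It follows that $1+h\le C/\delta$ and $\chi:=\|h\|_2^2\le C/\delta$.

The likelihood ratio of the remaining points against independent uniform points is
$$\mathcal L=\sum_{r=0}^k\frac{\binom kr}{\binom{m_1}r\binom{m_2}r\,r!}\sum_{S}\prod_{(i,j)\in S}h(X_i,Y_j),$$
where $S$ runs over matchings of size $r$. Two products are orthogonal unless their matchings cover the same vertices. In that case the matchings differ by a permutation $\tau$ of $r$ elements. Viewing $h$ as an operator, a cycle of length $l$ in $\tau$ contributes the factor $\operatorname{tr}((h^*h)^l)\le\chi$ to the inner product. With $z=k^2/(m_1m_2)\le Cn^2/N^2$, we obtain
$$\mathbb E\mathcal L^2\le\sum_{r\ge0}\frac{z^r}{r!}\sum_{\tau}\chi^{\operatorname{cycles}(\tau)}=(1-z)^{-\chi}.$$
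The conditional relative entropy is thus at most
$$\log\mathbb E\mathcal L^2\le2z\chi\le Cn^2\delta^{2\gamma+1}.$$
Define $\mathbf Q$ by replacing the between-sample pairs with independent uniform points. Joint convexity of relative entropy proves (b).

**Case 2: $d=s=2$.** Let $\mu_0,\nu_0$ have positive Lipschitz densities $p_0,q_0$, and fix $0<\eta\le1/4$. Constants may depend on these choices. Uniform densities suffice for the lemma, and the general choice is needed for Theorem 4.

Let $\phi$ and $\psi$ be the positive multiples, with unit $L^2$ norm, of
$$\mathbf 1\{|z|\le\delta\}\qquad\text{and}\qquad\mathbf 1_{(t-2\delta,t+2\delta]}(|z|)-\mathbf 1_{(t+4\delta,t+8\delta]}(|z|).$$
We have $|\widehat\phi|\le C\delta$. By (4) with $\lambda=\infty$, also $|\widehat\psi|\le C\delta^{-1/2}\cdot\delta\cdot\delta^{1/2}=C\delta$.

Given a white noise $\mathcal W$ on the torus, put $Z_1=\phi*\mathcal W$ and $Z_2=\psi*\mathcal W$. These Gaussian fields have unit variance. They have continuous versions, because their increments have variance at most $C|x-x'|/\delta$. By the Fourier bounds,
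$$\text{shifting $\mathcal W$ by $g$ changes each $Z_i$ by at most $C\delta\|g\|_2$ in $L^2$.}\tag{13}$$
Let $\mu,\nu$ have the densities
$$p=p_0\big(1+\eta(\sin Z_1-\mu_0(\sin Z_1))\big),\qquad q=q_0\big(1+\eta(\sin Z_2-\nu_0(\sin Z_2))\big).$$
They are uniformly bounded. Condition (10) follows from (13) and (T4).

*Proof of (11).* Each density is a bounded random multiple of its base density, plus a sine term. The base pair satisfies (Sob) with $\epsilon=1/4$. By Lemma 6,
$$\Gamma_{t'}^0=\eta^2\iint F_0G_0\,\Delta_{t'}\sin Z_1(x)\sin Z_2(y)\,d\mu_0\,d\nu_0+O(\delta^{3/4}).$$
By Lemma 6 with $s=2$ and (13), the first term is a $C\delta^{3/2}$-Lipschitz functional of the noise. Its variance is therefore at most $C\delta^3$. Take $M_{t'}$ to be its mean.

A Gaussian calculation gives
$$\mathbb E\sin Z_1(x)\sin Z_2(y)=e^{-1}\sinh\big((\phi*\psi)(y-x)\big).$$
The function $\phi*\psi$ is nonnegative at radii in $I_t^+$, nonpositive at radii in $I_t^-$, and zero elsewhere. It is at least $c\sqrt\delta$ at radii within $\delta$ of $t$. Hence $M_{t'}=0$ for $t'\ne t$, and $M_t\ge c\sqrt\delta$.

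*Proof of (b).* Take $\widetilde{\mathbf P}_t=\mathbf P_t$ and $\mathbf Q=\mu_0^{\otimes n}\otimes\nu_0^{\otimes n}$. For an independent copy $(p',q')$,
$$\begin{aligned}\int\Big(\frac{d\mathbf P_t}{d\mathbf Q}\Big)^2d\mathbf Q&=\mathbb E\Big[\Big(\int\frac{pp'}{p_0}\Big)^n\Big(\int\frac{qq'}{q_0}\Big)^n\Big]\\&\le\mathbb E\exp\Big(n\eta\int(p'-p_0)\sin Z_1+n\eta\int(q'-q_0)\sin Z_2\Big).\end{aligned}$$
Given $(p',q')$, the exponent is centred and, by (13), $Cn\delta$-Lipschitz. By (T4), the expectation is at most $e^{Cn^2\delta^2}$. Hence $\operatorname{KL}(\mathbf P_t|\mathbf Q)\le Cn^2\delta^2$. ∎

### 4.5 Proof of main results

*Proof of Theorem 2.* **Upper bounds.** For $t$ in the bin $I$, positivity, Lemma 7 and Proposition 1 give
$$|\widehat\rho_n(t)-\rho(t)|\le C\varepsilon_nH_I(F,G)+|H_I(F,G)-\rho_I|+C\delta^\gamma.\tag{14}$$
The bound in part 1 follows from Lemma 8(1), (7) and the Cauchy–Schwarz inequality. For part 2, take maxima in (14) and use Lemma 8(2) and 8(3) with $\Lambda\le C/\delta$.

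For part 3, cover a planar annulus of width $\delta$ by $C/\delta$ balls of radius $\delta$. This gives $\Lambda\le C\delta^{s-2}=C\delta^{\gamma-1/2}$. For the stated $\delta$,
$$\sqrt{\frac{\log n}{n^2\delta}}\asymp\delta^\gamma,\qquad\frac\Lambda n+\frac1{n^2\delta}\le C\delta^{2\gamma},\qquad n^{-1/2}\le C\delta^\gamma.$$
Lemma 8 therefore gives $\|\max_I|H_I(F,G)-\rho_I|\|_2\le C\delta^\gamma$, and (14) proves the bound.

**The lower bound $n^{-1/2}$.** Let $\mu$ be uniform on $[0,1/4]^d$, and let $\mu'$ be uniform on $[3/4,1]^d$. Put $\nu_\theta=\cos^2\theta\,\mu+\sin^2\theta\,\mu'$. These measures belong to $\mathcal P_{s,A}$ for large $A$.

As $\theta$ runs through $[0,\pi/2]$, the integral $\int_0^{D/4}\rho$ goes from $1$ to $0$. Divide the range into $\lceil4\sqrt n\rceil$ steps of equal length $b$. On some step the integral changes by at least $c/\sqrt n$. The sample laws at its endpoints have Hellinger affinity $\cos^nb\ge c$. Le Cam's two-point bound gives $R_n^\infty\ge R_n^{\mathrm{pt}}\ge c/\sqrt n$.

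**The pointwise lower bound for $\gamma<1/2$.** Apply Lemma 10 with $n^2\delta^{2\gamma+1}=\kappa$, a small constant, and choose distinct $t,t'\in\mathcal T$. Suppose an estimator has maximal pointwise risk at most $c_0\delta^\gamma/40$. By Markov's inequality, at each pair in the class,
$$|(\Gamma_t-\Gamma_{t'})(\widetilde\rho-\rho)|<c_0\delta^\gamma$$
with probability at least $0.9$. The sign of $(\Gamma_t-\Gamma_{t'})(\widetilde\rho)$ then identifies each of $\widetilde{\mathbf P}_t,\widetilde{\mathbf P}_{t'}$ with probability at least $0.78$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2C_0\kappa}$. This is a contradiction for small $\kappa$. Hence $R_n^{\mathrm{pt}}\ge cn^{-2\gamma/(2\gamma+1)}$.

**The uniform lower bound.** Now take $n^2\delta^{2\gamma+1}=\kappa\log n$. Suppose that, at every pair in the class,
$$\mathbf P\big(\|\widetilde\rho-\rho\|_\infty\ge c_0\delta^\gamma/4\big)\le0.1.\tag{15}$$
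The maximizer of $t'\mapsto\Gamma_{t'}(\widetilde\rho)$ then equals $t$ with $\widetilde{\mathbf P}_t$-probability at least $0.78$, for every $t\in\mathcal T$. Since $\log|\mathcal T|\ge c\log n$, this contradicts (T5) for small $\kappa$ and large $n$. So (15) fails, and $R_n^\infty\ge c\delta^\gamma$. ∎

*Proof of Theorem 3 and Corollary 5.* The processes $t\mapsto\sqrt n\,\mu_n(U_t)$ and $t\mapsto\sqrt n\,\nu_n(V_t)$ are independent. By (T2), they are tight in $C([0,D])$. Their finite-dimensional distributions converge by the central limit theorem. Lemma 9 now gives Theorem 3.

Bootstrap weights are independent of the data and satisfy (6) with probability tending to one. Apply Lemma 9 conditionally on the weights, and subtract the expansion for uniform weights. Uniformly in $t$,
$$\widehat\rho_n^*(t)-\widehat\rho_n(t)=(\mu_n^*-\mu_n)(U_t)+(\nu_n^*-\nu_n)(V_t)+o_P(n^{-1/2}).$$
Bootstrap consistency follows from (T3). The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous distribution function. This gives the coverage statement. ∎

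*Proof of Theorem 4.* For $M\in\mathbb N$, let $\mathcal E_M$ be the set of pairs in $\mathcal D$ such that
$$\mathbf P\big(\sqrt n\,\|\widetilde\rho_n-\rho\|_\infty>M\big)\le0.1\qquad\text{for all }n\ge M.$$
The set in the theorem is contained in $\bigcup_M\mathcal E_M$.

We have $\rho_I=\iint(Fp)(x)(Gq)(y)k_I(x,y)\,dx\,dy$. Lemma 6 for Lebesgue measure and Lemma 7 show that $(p,q)\mapsto\rho$ is continuous from $\mathcal D$ to $C([0,D])$. By Fatou's lemma, each $\mathcal E_M$ is closed.

Every open ball of $\mathcal D$ contains a pair of positive Lipschitz densities. For small $\eta$, it contains all the perturbations of that pair constructed in Case 2 of Lemma 10. Apply the argument refuting (15) to these perturbations. For every large $n$, it gives a pair in the ball at which
$$\|\widetilde\rho_n-\rho\|_\infty\ge cn^{-1/2}(\log n)^{1/4}$$
with probability greater than $0.1$. Thus $\mathcal E_M$ contains no ball, and $\bigcup_M\mathcal E_M$ is meagre. ∎
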